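\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\edist}{\stackrel{\mathcal{D}}{=}}
\newcommand{\gst}{\ge_{\mathrm{st}}}

\title{Enclosing radii and order statistics of normal samples:\\
the inequality behind Daniels' identity}
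\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniels proved that the radius of the smallest circle enclosing a planar
standard normal sample is distributed as the second largest norm in the
sample. Thus a free centre is worth exactly one discarded observation. We ask
whether $k$ free parameters can be worth more than $k$ observations. Let $d$ be
even, identify $\RR^d$ with $\CC^{d/2}$, and consider a sample from the
standard normal law or from a scale mixture of it. Each point is to be covered
by its own ball, all balls have the same radius, and the vector of centres
ranges over a fixed complex linear space of dimension $k$. We prove that the
least possible radius is stochastically at least as large as the $(k+1)$th
largest norm. In particular, the radius of the smallest enclosing ball
dominates the $(d/2+1)$th largest norm, and this rank cannot be lowered. For
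planar normal samples we determine all cases of equality in a refined form of
the inequality. They correspond to the graphs without a $K_4$ minor, and
Daniels' identity belongs to the graph with two vertices and $n$ parallel
edges.
\end{abstract}


\section{Introduction}

Let $X_1,\ldots,X_n$ be random points in $\RR^d$, and write $\|\cdot\|$ for the
Euclidean norm. We are concerned with the radius
\[
R_n:=\min_{c\in\RR^d}\max_{1\le j\le n}\|X_j-c\|
\]
of their smallest enclosing ball, and with the norms
$M_{n,1}\ge\cdots\ge M_{n,n}$ of the points, arranged in decreasing order. We
put $M_{n,j}:=0$ for $j>n$. Thus $M_{n,k+1}$ is the radius of the smallest ball
about the origin that misses at most $k$ of the points.

For independent standard normal points in the plane, Daniels \cite{dan52}
computed the distribution of $R_n$ and observed that
\begin{equation}\label{eq:daniels}
R_n\edist M_{n,2}\qquad\text{for every }n.
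\end{equation}
Henze and Klatt \cite{hk26} proved that the limit law of $R_n$ is the same for
all absolutely continuous spherically symmetric distributions on $\RR^d$ whose
radial part is attracted to the Gumbel law, and they used \eqref{eq:daniels} to
identify this limit for $d=2$. Henze \cite{he26} added joint limit laws for the
radius and the centre.

The identity \eqref{eq:daniels} is surprising, since neither side bounds the
other for individual samples. Daniels obtained it by integrating the joint
density of the radius and the centre, an expression that involves Bessel
functions. Yet the identity has a simple reading. If we regard the plane as
$\CC$, it says that fitting one complex parameter reduces the radius, in
distribution, exactly as much as discarding the worst observation. This
suggests the following question, which does not seem to have been raised.
\begin{quote}
\emph{Can $k$ complex parameters be worth more than $k$ discarded
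observations, and when are they worth exactly as much?}
\end{quote}

To make it precise, let $d=2s$ be even, identify $\RR^d$ with $\CC^s$, and let
$V$ be a non-random complex linear subspace of $(\CC^s)^n$ of complex dimension
$k$. We regard $c=(c_1,\ldots,c_n)\in V$ as an admissible choice of one centre
for each observation, and we put
\begin{equation}\label{eq:defRV}
R_n(V):=\min_{c\in V}\max_{1\le j\le n}\|X_j-c_j\|.
\end{equation}
The diagonal $\{c_1=\cdots=c_n\}$ has dimension $k=s$ and yields $R_n$. If
$X_j$ is observed at time $t_j$, the choice $c_j=a+t_jb$ with $a,b\in\CC^s$
describes a ball moving at constant velocity. More generally, $R_n(V)$ is the
largest residual of a minimax fit in a linear model.

We call $X_1,\ldots,X_n$ a \emph{normal scale mixture sample} if
$X_j=\sigma_jY_j$, where $Y_1,\ldots,Y_n$ are independent standard normal
vectors in $\RR^d$ and $(\sigma_1,\ldots,\sigma_n)$ is a vector of positive
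random variables independent of them. This covers independent samples from the
spherically symmetric normal, Student and stable laws. Our main result is that,
for all such samples in even dimension and for every $V$ as above,
\begin{equation}\label{eq:main}
\PP\bigl(R_n(V)\le r\bigr)\le\PP\bigl(M_{n,k+1}\le r\bigr),\qquad r>0.
\end{equation}
To our knowledge, no finite-sample comparison of this kind was available for
$R_n$ apart from \eqref{eq:daniels}.

For normal samples, the left-hand side of \eqref{eq:main} is the Gaussian
measure of an orthogonal projection of a product of balls. The closest results
we know in convex geometry concern volumes of projections of the real unit
cube. Chakerian and Filliman \cite{cf86} bounded the volume of an
$m$-dimensional projection by $\binom nm^{1/2}$, and McMullen \cite{mcm84}
showed that projections onto orthogonally complementary subspaces have equal
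volumes; see also the survey \cite{nt22}. We obtain counterparts of both
statements for the polydisc along the way.

The proof of \eqref{eq:main} bounds the indicator function of the projected
body by the normalized reproducing kernel of a space of polynomials, whose
integral can be found by counting dimensions. The use of such kernels to relate
sets to dimensions is standard in complex analysis (see, e.g., \cite{ber09}),
and Nazarov \cite{naz12} applied Bergman kernels to a volume inequality for
convex bodies. The spaces we need are those of zonotopal algebra
\cite{dr90,hr11,ap10}. What makes them suitable here is their invariance under
translations.

Section~\ref{sec:poly} provides these tools, and Section~\ref{sec:main} proves
\eqref{eq:main}, together with a refinement for $d=2$ that takes the linear
dependencies among the centres into account. In Section~\ref{sec:ball} we
return to the smallest enclosing ball in even dimensions. We show that the rank
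$d/2+1$ given by \eqref{eq:main} is optimal for normal samples, and we deduce
an explicit bound for the limit law of \cite{hk26}. Section~\ref{sec:eq}
determines all cases of equality for planar normal samples. This yields a new
proof of \eqref{eq:daniels} and an identity of the same type for each graph
without a $K_4$ minor. Section~\ref{sec:open} lists some open problems.

We write $\edist$ for equality in distribution, and $Y\gst Y'$ if
$\PP(Y\le r)\le\PP(Y'\le r)$ for all $r$. The symbol $\Po(\lambda)$ stands for
a Poisson random variable with mean $\lambda$, $B(c,r)$ for a closed ball, and
$P_E$ for the orthogonal projection onto a subspace $E$. Subspaces and their
dimensions are always complex.


\section{Spaces of polynomials and their kernels}\label{sec:poly}

Let $H$ be a complex inner product space of finite dimension $m$, the inner
product being linear in its first argument. Let $\gamma_H$ be the probability
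measure on $H$ with Lebesgue density $\pi^{-m}\ee^{-\|w\|^2}$, and write
$\|f\|_H$ for the norm in $L^2(\gamma_H)$. Polynomials are understood to be
holomorphic. In orthonormal coordinates, the monomials $w^\alpha/\sqrt{\alpha!}$
are orthonormal in $L^2(\gamma_H)$; see \cite{bar61}.

\subsection{Monotonicity under projections}

Let $\cP$ be a finite-dimensional space of polynomials on $H$ that contains the
constants, and let $(f_\nu)$ be an orthonormal basis of $\cP$. Put
\begin{equation}\label{eq:beta}
\beta_{\cP}(x):=\ee^{-\|x\|^2}\sum_\nu|f_\nu(x)|^2
=\sup_{f\in\cP\setminus\{0\}}\frac{|f(x)|^2\,\ee^{-\|x\|^2}}{\|f\|_H^2},
\qquad x\in H.
\end{equation}
The second expression, which follows from the Cauchy--Schwarz inequality, shows
that $\beta_\cP$ increases with $\cP$. If $\cP$ consists of all polynomials of
degree at most $N$, the multinomial theorem gives
\begin{equation}\label{eq:poisson}
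\beta_\cP(x)=\PP\bigl(\Po(\|x\|^2)\le N\bigr).
\end{equation}
In particular, $0<\beta_\cP\le1$ for every $\cP$.

The next lemma is the central step of the paper. For a subspace $E$ of $H$, let
$\cP|_E$ be the space of restrictions to $E$ of the elements of $\cP$.

\begin{lemma}\label{lem:proj}
Suppose that $\cP$ is invariant under all translations of $H$. Then, for each
subspace $E$ of $H$,
\[
\beta_{\cP|_E}(P_Ey)\ge\beta_\cP(y),\qquad y\in H.
\]
\end{lemma}

\begin{proof}
For $f\in\cP$ put $g:=f(\cdot+y)$. Since
\[
\bigl|g(w)\ee^{-\langle w,y\rangle}\bigr|^2\ee^{-\|w\|^2}
=\ee^{\|y\|^2}\,|f(w+y)|^2\,\ee^{-\|w+y\|^2},
\]
we have $\|g\,\ee^{-\langle\cdot,y\rangle}\|_H^2=\ee^{\|y\|^2}\|f\|_H^2$. As
$f$ runs through $\cP$, so does $g$. Hence \eqref{eq:beta} becomes
\begin{equation}\label{eq:shift}
\frac1{\beta_\cP(y)}
=\inf\Bigl\{\bigl\|g\,\ee^{-\langle\cdot,y\rangle}\bigr\|_H^2:\
g\in\cP,\ g(0)=1\Bigr\}.
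\end{equation}
The space $\cP|_E$ is invariant under the translations of $E$, so the same
formula holds for it.

Let $g\in\cP$ with $g(0)=1$, and put $F:=g\,\ee^{-\langle\cdot,y\rangle}$.
Since $F$ is entire, $|F|^2$ is subharmonic on each translate of $E^\perp$, and
so
\[
|F(w)|^2\le\int_{E^\perp}|F(w+u)|^2\,\gamma_{E^\perp}(\D u),\qquad w\in E.
\]
Integration with respect to $\gamma_E$ gives $\|F|_E\|_E\le\|F\|_H$. For
$w\in E$ we have $\langle w,y\rangle=\langle w,P_Ey\rangle$. Therefore $F|_E$
is one of the functions competing in \eqref{eq:shift} for the space $\cP|_E$ at
the point $P_Ey$, and the assertion follows.
\end{proof}

\subsection{Products of linear forms}

Let $L=(\ell_1,\ldots,\ell_\mu)$ be a list of linear forms on $H$ that spans
the dual space $H^*$. Repetitions and zero forms are allowed. A set of indices
is called \emph{spanning}, or a \emph{basis}, if the corresponding forms span
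$H^*$, or form a basis of $H^*$, respectively. Let $b(L)$ be the number of
bases. Put $\ell_S:=\prod_{j\in S}\ell_j$ and
\[
\cP(L):=\operatorname{span}\bigl\{\ell_S:\ \{1,\ldots,\mu\}\setminus S
\text{ is spanning}\bigr\},\qquad \beta_L:=\beta_{\cP(L)}.
\]
This space contains the constants. It is translation invariant, because each
translate of $\ell_S$ is a linear combination of products $\ell_{S'}$ with
$S'\subset S$. For a basis $I$, let
\[
S(I):=\bigl\{j\notin I:\ \ell_j\notin\operatorname{span}\{\ell_i:i\in I,\
i<j\}\bigr\}.
\]
The following lemma is known; see Dyn and Ron \cite{dr90} and Holtz and Ron
\cite{hr11}. We include the short proof for completeness.

\begin{lemma}\label{lem:basis}
The $b(L)$ products $\ell_{S(I)}$, where $I$ runs through the bases, form a
basis of the vector space $\cP(L)$.
\end{lemma}

\begin{proof}
For a spanning set $J$, let $I(J)$ be the basis obtained by going through $J$
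in increasing order and keeping each form that is not in the span of the
earlier ones. From the definition of $S(I)$,
\begin{equation}\label{eq:greedy}
I(J)=I\quad\Longleftrightarrow\quad I\subset J\ \text{ and }\
J\cap S(I)=\varnothing.
\end{equation}
We show by induction on $\sum_{j\in S}j$ that each generator $\ell_S$ of
$\cP(L)$ is a linear combination of the stated products. Let $J$ be the
complement of $S$, and let $I=I(J)$. Then $S(I)\subset S$ by \eqref{eq:greedy}.
If equality holds, we are done. Otherwise pick $j\in S\setminus S(I)$ and write
$\ell_j=\sum_{i\in I,\,i<j}\lambda_i\ell_i$. Then
$\ell_S=\sum_i\lambda_i\,\ell_{(S\setminus\{j\})\cup\{i\}}$. If
$\lambda_i\neq0$, the complement of $(S\setminus\{j\})\cup\{i\}$ contains the
basis $(I\setminus\{i\})\cup\{j\}$, so the induction hypothesis applies.

It remains to show that $\dim\cP(L)\ge b(L)$. Choose
$\eta_1,\ldots,\eta_\mu\in\CC$ generically, so that no $m+1$ of the equations
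$\ell_j(x)=\eta_j$ have a common solution. For a basis $I$, let $x_I$ solve the
equations with $j\in I$. The polynomial $\prod_{j\notin I}(\ell_j-\eta_j)$
belongs to $\cP(L)$. It vanishes at $x_{I'}$ for each basis $I'\ne I$, but not
at $x_I$. These $b(L)$ polynomials are therefore linearly independent.
\end{proof}

The first formula of the next lemma is a probabilistic form of the known
relation between the Hilbert series of $\cP(L)$ and the Tutte polynomial of $L$
(see \cite{ap10,hr11}).

\begin{lemma}\label{lem:trace}
Let $\tau>0$, and let $J$ be a random subset of $\{1,\ldots,\mu\}$ that retains
each index independently with probability $1/(1+\tau)$. Then
\begin{equation}\label{eq:trace}
\int_H\beta_L(\sqrt\tau\,x)\,\gamma_H(\D x)=\PP(J\text{ is spanning}).
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\pi^{-m}\int_H\beta_L(x)\,\D x=b(L),\qquad
\pi^{-m}\int_H\|x\|^2\beta_L(x)\,\D x\le\mu\,b(L).
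\end{equation}
\end{lemma}

\begin{proof}
Homogeneous polynomials of different degrees are orthogonal. By
Lemma~\ref{lem:basis}, $\cP(L)$ thus has an orthonormal basis $(f_I)$, indexed
by the bases $I$, in which $f_I$ is homogeneous of degree $|S(I)|$. By scaling,
\begin{equation}\label{eq:scaling}
\pi^{-m}\int_H|f_I(x)|^2\ee^{-a\|x\|^2}\,\D x=a^{-|S(I)|-m},\qquad a>0.
\end{equation}
Taking $a=1+\tau$, we see that the left-hand side of \eqref{eq:trace} equals
\[
\sum_I\Bigl(\frac1{1+\tau}\Bigr)^{m}\Bigl(\frac\tau{1+\tau}\Bigr)^{|S(I)|}
=\sum_I\PP\bigl(I\subset J,\ J\cap S(I)=\varnothing\bigr).
\]
By \eqref{eq:greedy}, this is the probability that $J$ is spanning. The value
and the derivative of \eqref{eq:scaling} at $a=1$ yield \eqref{eq:moments},
since $|S(I)|+m\le\mu$.
\end{proof}

\begin{lemma}\label{lem:rules}
\begin{enumerate}[label=(\alph*)]
\item If $L$ consists of $N+m$ forms, any $m$ of which are linearly
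independent, then $\beta_L(x)=\PP(\Po(\|x\|^2)\le N)$.
\item If $H=H_1\oplus H_2$ is an orthogonal sum and $L$ is the concatenation of
spanning lists $L_1$ on $H_1$ and $L_2$ on $H_2$, then
$\beta_L(x_1,x_2)=\beta_{L_1}(x_1)\beta_{L_2}(x_2)$.
\item If $L|_E$ denotes the list of restrictions of the forms to a subspace
$E$, then $\beta_{L|_E}(P_Ey)\ge\beta_L(y)$ for each $y\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $\cP(L)$ consists of polynomials of degree at most $N$ and has
dimension $\binom{N+m}{m}$. It therefore contains all such polynomials, and
\eqref{eq:poisson} applies. In (b), a set of indices is spanning if and only if
both of its parts are, so that $\cP(L)=\cP(L_1)\otimes\cP(L_2)$. Finally, forms
that span $H^*$ also span $E^*$ after restriction. Hence
$\cP(L)|_E\subset\cP(L|_E)$, and (c) follows from Lemma~\ref{lem:proj}.
\end{proof}


\section{The comparison theorem}\label{sec:main}

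In the plane we shall prove more than \eqref{eq:main}. Let $V$ be a subspace of
$\CC^n$. Call a set $I\subset\{1,\ldots,n\}$ \emph{free for $V$} if the centres
$c_j$, $j\in I$, can be prescribed arbitrarily, that is, if the coordinate
forms with indices in $I$ are linearly independent on $V$. Equivalently, no
nonzero vector of $V^\perp$ is supported in $I$. Therefore
\begin{equation}\label{eq:free}
I\text{ is free for }V\quad\Longleftrightarrow\quad
\text{the forms }w\mapsto w_j,\ j\notin I,\text{ span }(V^\perp)^*.
\end{equation}
With the convention $\max\varnothing=0$, put
\begin{equation}\label{eq:defT}
T_n(V):=\min_{I\text{ free for }V}\ \max_{j\notin I}\|X_j\|.
\end{equation}
This is the radius of the smallest disc about the origin that misses only a
free set of observations. Thus $T_n(V)\le r$ if and only if
$\{j:\|X_j\|>r\}$ is free. Since a free set has at most $k=\dim V$ elements, we
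have $T_n(V)\ge M_{n,k+1}$.

We begin with normal samples, for which we allow the radii to depend on $j$.
Note that $\gamma_{\CC^s}$ is the law of a standard normal vector in $\RR^{2s}$
divided by $\sqrt2$.

\begin{proposition}\label{prop:normal}
Let $X_1,\ldots,X_n$ be independent with law $\gamma_{\CC^s}$, let $V$ be a
subspace of $(\CC^s)^n$ of dimension $k$, and let $r_1,\ldots,r_n>0$. Denote by
$\Omega$ the event that some $c\in V$ satisfies $\|X_j-c_j\|\le r_j$ for all
$j$. Then
\begin{equation}\label{eq:block}
\PP(\Omega)\le\PP\Bigl(\sum_{j=1}^n(s-\Pi_j)_+\le k\Bigr)
\le\PP\bigl(\#\{j:\|X_j\|>r_j\}\le k\bigr),
\end{equation}
where $\Pi_1,\ldots,\Pi_n$ are independent Poisson variables with means
$r_1^2,\ldots,r_n^2$. If $s=1$, then
\begin{equation}\label{eq:matroid}
\PP(\Omega)\le\PP\bigl(\{j:\|X_j\|>r_j\}\text{ is free for }V\bigr).
\end{equation}
\end{proposition}

\begin{proof}
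Put $H:=(\CC^s)^n$, $E:=V^\perp$ and $K:=B(0,r_1)\times\cdots\times B(0,r_n)$.
We may assume that $E\ne\{0\}$, since otherwise all the probabilities equal
one. The event $\Omega$ occurs if and only if $P_E(X_1,\ldots,X_n)\in P_EK$.
Thus $\PP(\Omega)=\gamma_E(P_EK)$.

For $N\in\mathbb N$ put $N_j:=\lfloor Nr_j^2\rfloor$. On the $j$th factor of
$H$ choose $N_j+s$ linear forms, any $s$ of which are linearly independent. Let
$L_N$ be the concatenation of these $n$ lists. By Lemma~\ref{lem:rules},
\begin{equation}\label{eq:lower}
\beta_{L_N|_E}\bigl(\sqrt N\,P_Ey\bigr)\ge
\prod_{j=1}^n\PP\bigl(\Po(N\|y_j\|^2)\le N_j\bigr),\qquad y\in H.
\end{equation}
If $y$ is an interior point of $K$, the right-hand side tends to $1$ as
$N\to\infty$ by the law of large numbers. The projection $P_E$ maps the
interior of $K$ onto the interior of the convex body $P_EK$, whose boundary is
a null set. Hence Fatou's lemma and \eqref{eq:trace} give
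\begin{equation}\label{eq:fatou}
\PP(\Omega)\le\liminf_{N\to\infty}\int_E\beta_{L_N|_E}(\sqrt N\,x)\,
\gamma_E(\D x)
=\liminf_{N\to\infty}\PP(\text{the retained forms span }E^*),
\end{equation}
where each form is retained independently with probability $1/(N+1)$.

Let $\Pi_{N,j}$ be the number of retained forms that belong to the $j$th
factor. These variables are independent and binomial, and
$(\Pi_{N,1},\ldots,\Pi_{N,n})$ converges in distribution to
$(\Pi_1,\ldots,\Pi_n)$. The retained forms of the $j$th factor span a space of
dimension at most $\min(s,\Pi_{N,j})=s-(s-\Pi_{N,j})_+$. Since $\dim E=sn-k$,
the retained forms can span $E^*$ only if $\sum_j(s-\Pi_{N,j})_+\le k$. This
proves the first inequality in \eqref{eq:block}.

The second one follows from $(s-\Pi_j)_+\ge\mathbf 1\{\Pi_j<s\}$. Indeed,
$\|X_j\|^2$ has the gamma distribution with shape $s$ and rate $1$, so that
$\PP(\Pi_j<s)=\PP(\|X_j\|>r_j)$.

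If $s=1$, then by \eqref{eq:free} the retained forms span $E^*$ exactly when
$\{j:\Pi_{N,j}=0\}$ is free for $V$. Since
$\PP(\Pi_{N,j}=0)\to\ee^{-r_j^2}=\PP(\|X_j\|>r_j)$, \eqref{eq:matroid} follows
from \eqref{eq:fatou}.
\end{proof}

This answers the first part of our question.

\begin{theorem}[Comparison with an order statistic]\label{thm:main}
Let $d=2s$, let $X_1,\ldots,X_n$ be a normal scale mixture sample in
$\RR^d=\CC^s$, and let $V$ be a complex subspace of $(\CC^s)^n$ of dimension
$k$. Then
\[
R_n(V)\gst M_{n,k+1}.
\]
If $d=2$, the stronger relation $R_n(V)\gst T_n(V)$ holds.
\end{theorem}

\begin{proof}
After absorbing a factor $\sqrt2$ into $\sigma_j$, we may write
$X_j=\sigma_jY_j$, where $Y_j$ has law $\gamma_{\CC^s}$. Fix $r>0$ and
condition on $\sigma_1,\ldots,\sigma_n$. The subspace
\[
V_\sigma:=\{(c_1/\sigma_1,\ldots,c_n/\sigma_n):c\in V\}
\]
has dimension $k$, and for $s=1$ it has the same free sets as $V$. The event
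$\{R_n(V)\le r\}$ is the event $\Omega$ of Proposition~\ref{prop:normal} for
the points $Y_j$, the space $V_\sigma$ and the radii $r_j=r/\sigma_j$.
Moreover, $\|Y_j\|>r_j$ if and only if $\|X_j\|>r$. Taking expectations in
\eqref{eq:block} and \eqref{eq:matroid} completes the proof.
\end{proof}

\begin{remark}
Spherical symmetry alone is not sufficient. For independent uniform points on
the unit sphere all norms equal $1$, whereas $R_n<1$ with positive probability.
\end{remark}


\section{The smallest enclosing ball in even dimensions}\label{sec:ball}

We now let $V$ be the diagonal of $(\CC^s)^n$.

\begin{theorem}\label{thm:ball}
Let $d=2s$. For each normal scale mixture sample in $\RR^d$,
\begin{equation}\label{eq:ball}
R_n\gst M_{n,s+1}.
\end{equation}
If the points are independent and standard normal, the following statements
hold for each $r>0$.
\begin{enumerate}[label=(\alph*)]
\item With independent Poisson variables $\Pi_1,\ldots,\Pi_n$ of mean $r^2/2$,
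\[
\PP(R_n\le r)\le\PP\Bigl(\sum_{j=1}^n(s-\Pi_j)_+\le s\Bigr).
\]
Equality holds if $d=2$ or $n=2$.
\item Let $p:=\PP(\|X_1\|\le r)$. There are constants $C_1,C_2>0$, depending
only on $r$ and $d$, such that
\[
C_1n^sp^n\le\PP(R_n\le r)\le\PP(M_{n,s+1}\le r)\le C_2n^sp^n,\qquad n\ge1.
\]
In particular, $R_n\gst M_{n,s}$ is false for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Relation \eqref{eq:ball} and the inequality in (a) are special cases of
Theorem~\ref{thm:main} and Proposition~\ref{prop:normal}. For $d=2$, equality
in (a) is Daniels' identity; see also Corollary~\ref{cor:order}. For $n=2$, the
event on the right-hand side is $\{\Pi_1+\Pi_2\ge s\}$, and
$R_2^2=\|X_1-X_2\|^2/4$ has the gamma distribution with shape $s$ and rate $1$.
Both sides therefore equal $\PP(\Po(r^2)\ge s)$.

In (b), the upper bounds follow from \eqref{eq:ball} and the formula
\[
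\PP(M_{n,l+1}\le r)=\sum_{\nu=0}^l\binom n\nu(1-p)^\nu p^{n-\nu}.
\]
This formula also gives $\PP(M_{n,s}\le r)=O(n^{s-1}p^n)$, so only the lower
bound remains to be shown. We apply the second moment method to the set of
centres
\[
F_n:=\bigl\{c\in B(0,n^{-1/2}):\ X_1,\ldots,X_n\in B(c,r)\bigr\}.
\]
Below, $a_0,a_1,a_2$ are positive constants that depend only on $r$ and $d$.
The function $p(c):=\PP(X_1\in B(c,r))$ is positive, smooth and even. Hence
$p(c)^n/p^n$ lies between two positive constants for $\|c\|\le n^{-1/2}$. For
$c,c'\in B(0,1)$, the set $B(c,r)\setminus B(c',r)$ lies in $B(0,r+1)$, and its
volume is at least a constant multiple of $\|c-c'\|$. Consequently,
\[
\PP\bigl(X_1\in B(c,r)\cap B(c',r)\bigr)\le p(c)-a_0\|c-c'\|
\le p(c)\,\ee^{-a_0\|c-c'\|}.
\]
Fubini's theorem now gives $\EE\vol(F_n)\ge a_1n^{-s}p^n$ and
\[
\EE\bigl[\vol(F_n)^2\bigr]
\le\int_{B(0,n^{-1/2})}p(c)^n\,\D c\int_{\RR^d}\ee^{-a_0n\|u\|}\,\D u
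\le a_2n^{-3s}p^n.
\]
By the Cauchy--Schwarz inequality,
$\PP(R_n\le r)\ge\PP(\vol(F_n)>0)\ge(a_1^2/a_2)\,n^sp^n$.
\end{proof}

Consider now independent points from an absolutely continuous spherically
symmetric law on $\RR^d$ such that $n\PP(\|X_1\|>a_n+b_nt)\to\ee^{-t}$ for all
$t\in\RR$, where $a_n,b_n>0$. By Theorem~3.6 of \cite{hk26}, $(R_n-a_n)/b_n$
converges in distribution to a random variable $\Phi_d$ whose law depends only
on $d$. For $d=2$, that paper gives
$\PP(\Phi_2\le t)=\exp(-\ee^{-t})(1+\ee^{-t})$. This formula extends to all
even dimensions as an inequality.

\begin{corollary}
If $d$ is even, then
\[
\PP(\Phi_d\le t)\le\exp(-\ee^{-t})\sum_{\nu=0}^{d/2}\frac{\ee^{-\nu t}}{\nu!},
\qquad t\in\RR.
\]
\end{corollary}

\begin{proof}
The standard normal law satisfies the above condition (\cite{hk26},
Remark~3.8), so we may use it to compute the law of $\Phi_d$. The number of
points with norm greater than $a_n+b_nt$ converges in distribution to
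$\Po(\ee^{-t})$. Hence \eqref{eq:ball} gives the assertion at each continuity
point of the left-hand side, and right-continuity gives it for all $t$.
\end{proof}


\section{Cases of equality in the plane}\label{sec:eq}

In this section, $d=2$ and $X_1,\ldots,X_n$ are independent with law
$\gamma_\CC$. Since $R_n(V)$, $T_n(V)$ and $M_{n,j}$ are homogeneous of degree
one, identities between their distributions carry over to standard normal
samples. We determine all $V$ for which $R_n(V)\edist T_n(V)$.

We use the language of matroids as in \cite{oxl11}. The free sets for a
subspace $E$ of $\CC^n$ are the independent sets of a matroid $\cM(E)$, whose
number of bases we denote by $b(E)$. By \eqref{eq:free}, $\cM(E^\perp)$ is the
dual of $\cM(E)$, and so $b(E^\perp)=b(E)$. If $\dim E=m$ and $\DD$ is the
closed unit disc, put
\[
Z(E):=P_E\DD^n,\qquad\varphi(E):=\pi^{-m}\vol_{2m}(Z(E)),
\]
where $\varphi(\{0\})=1$. We call $E$ \emph{extremal} if $\varphi(E)=b(E)$.

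\subsection{Reduction to a volume}

Let $L_N$ be the list in which each coordinate form of $\CC^n$ occurs $N+1$
times, and put
\[
\beta_N^E(x):=\beta_{L_N|_E}(\sqrt N\,x),\qquad x\in E.
\]

\begin{lemma}\label{lem:volume}
Let $V$ be a subspace of $\CC^n$ and $E=V^\perp$. Then $\varphi(E)\le b(E)$.
For each fixed $r>0$, the following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\PP(R_n(V)\le r)=\PP(T_n(V)\le r)$;
\item $E$ is extremal;
\item $\int_U\beta_N^E(x)\,\D x\to0$ as $N\to\infty$ for each compact set
$U\subset E\setminus Z(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $E=\{0\}$, all three statements hold. Let $m=\dim E\ge1$, and write
$Z=Z(E)$ and $g_r(x):=r^{2m}\pi^{-m}\ee^{-r^2\|x\|^2}$. We have
$\PP(R_n(V)\le r)=\gamma_E(rZ)=\int_Zg_r$. Apply \eqref{eq:trace} with
$\tau=N/r^2$. The probability that no copy of a given coordinate form is
retained tends to $\ee^{-r^2}$, so \eqref{eq:free} yields
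$\int_E\beta_N^Eg_r\to\PP(T_n(V)\le r)$.

The list $L_N|_E$ has $n(N+1)$ entries and $(N+1)^mb(E)$ bases. Thus
\eqref{eq:moments} gives
\begin{equation}\label{eq:tight}
\pi^{-m}\int_E\beta_N^E(x)\,\D x\to b(E),\qquad
\sup_N\int_E\|x\|^2\beta_N^E(x)\,\D x<\infty.
\end{equation}
We have $0\le\beta_N^E\le1$, and $\beta_N^E\to1$ in the interior of $Z$ by
\eqref{eq:lower}. Dominated convergence on $Z$ therefore shows that
\begin{align*}
\PP(T_n(V)\le r)-\PP(R_n(V)\le r)
&=\lim_{N\to\infty}\int_{E\setminus Z}\beta_N^E(x)g_r(x)\,\D x,\\
b(E)-\varphi(E)
&=\lim_{N\to\infty}\pi^{-m}\int_{E\setminus Z}\beta_N^E(x)\,\D x.
\end{align*}
Hence $\varphi(E)\le b(E)$. Since $g_r$ is bounded, (b) implies (a), and since
$g_r$ is positive and continuous, (a) implies (c). Suppose that (c) holds. By
\eqref{eq:tight}, the integral of $\beta_N^E$ outside a large ball is uniformly
small. The part of $E\setminus Z$ inside that ball is the union of a compact
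set and a set of arbitrarily small volume. As $\beta_N^E\le1$, (b) follows.
\end{proof}

In particular, each $m$-dimensional complex projection of the polydisc
satisfies
\[
\vol_{2m}(P_E\DD^n)\le\pi^m\binom nm.
\]

\subsection{Sums of discs}

Let $A$ be a complex $m\times n$ matrix of rank $m$ with columns
$a_1,\ldots,a_n$, and put $E_A:=(\ker A)^\perp$. Each subspace of $\CC^n$ has
this form, and $\cM(E_A)$ is the matroid of the columns of $A$. Define
\[
v(A):=\pi^{-m}\vol_{2m}(\DD a_1+\cdots+\DD a_n),\qquad
\Delta(A):=\sum_{|I|=m}|\det A_I|,
\]
where $A_I$ is the submatrix with column set $I$. Both quantities equal $1$ if
$m=0$. The restriction of $A$ to $E_A$ maps $Z(E_A)$ onto $A\DD^n$ and has real
Jacobian $\det(AA^*)$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:phiv}
\varphi(E_A)=\frac{v(A)}{\sum_{|I|=m}|\det A_I|^2}.
\end{equation}
We write $\det_\RR$ for the determinant of $2m$ vectors in $\CC^m=\RR^{2m}$,
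and $\theta_1,\ldots,\theta_n$ for independent uniform angles. The second part
of the next lemma adapts McMullen's theorem \cite{mcm84} for the cube.

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:zonoid}
v(A)=\sum_{(J,K)}\pi^{|K|/2}\,\EE\Bigl|{\det}_\RR
\bigl((a_j,\ii a_j)_{j\in J},\,(\ee^{\ii\theta_j}a_j)_{j\in K}\bigr)\Bigr|,
\end{equation}
where the sum extends over all disjoint sets $J,K\subset\{1,\ldots,n\}$ with
$2|J|+|K|=2m$. If the rows of $A$ and those of a second matrix $A'$ together
form a unitary matrix, then $v(A)=v(A')$ and $\Delta(A)=\Delta(A')$. In
particular, $\varphi(E)=\varphi(E^\perp)$ for every subspace $E$.
\end{lemma}

\begin{proof}
The volume of a Minkowski sum of segments in $\RR^{2m}$ is the sum of the
absolute determinants of all choices of $2m$ of the generating vectors
\cite{she74}. The disc $\DD$ is the limit, as $l\to\infty$, of the sum of $l$
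centred segments of length $\pi/l$ with directions $\ee^{\ii\pi\nu/l}$,
$1\le\nu\le l$. A nonzero determinant uses at most two segments from each disc.
Let $J$ and $K$ be the sets of discs that contribute two segments and one
segment, respectively. In the limit, each $j\in K$ gives an integral over an
angle in $[0,\pi)$, which is $\pi$ times an expectation. Each $j\in J$ gives
the columns $a_j,\ii a_j$ and the factor
$\frac12\int_0^\pi\int_0^\pi|\sin(\theta-\theta')|\,\D\theta\,\D\theta'=\pi$.
Since $|J|+|K|-m=|K|/2$, we obtain \eqref{eq:zonoid}.

Complementary minors of a unitary matrix have the same modulus, whence
$\Delta(A)=\Delta(A')$. Now multiply the $j$th column of the unitary matrix by
$\ee^{\ii\theta_j}$ for $j\in K$, and regard the result as a real orthogonal
$2n\times2n$ matrix. The determinant in \eqref{eq:zonoid} is one of its minors.
The complementary minor is the corresponding determinant for $A'$ and the pair
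$(J',K)$, where $J'$ is the complement of $J\cup K$ and each $\theta_j$ is
replaced by $\theta_j+\pi/2$. Thus the sums \eqref{eq:zonoid} for $A$ and $A'$
agree term by term. The last assertion follows from \eqref{eq:phiv}.
\end{proof}

We next show that extremality is inherited by minors.

\begin{lemma}\label{lem:minor}
Let $E\subset\CC^n$ be extremal.
\begin{enumerate}[label=(\alph*)]
\item The space $E^\perp$, the projection of $E$ onto a coordinate subspace and
the intersection of $E$ with a coordinate subspace are extremal, the last two
as subspaces of that coordinate subspace. In particular, each minor of $\cM(E)$
is the matroid of an extremal subspace.
\item If $w\in E\setminus\{0\}$ has minimal support, its nonzero entries have
the same modulus.
\item If $E=E_A$, the nonzero determinants $\det A_I$ have the same modulus.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The space $E^\perp$ is extremal by Lemma~\ref{lem:dual}. Let
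$E'\subset\CC^{n-1}$ be obtained from $E$ by dropping the last coordinate, and
let $e_n$ be the last unit vector. If $e_n\in E$, then $E=E'\oplus\CC$, so that
$\varphi(E')=\varphi(E)=b(E)=b(E')$.

If $e_n\notin E$, dropping the last coordinate is a bijection from $E$ to $E'$.
Its adjoint $Q:x\mapsto P_E(x,0)$ is then a bijection from $E'$ to $E$. Put
$u:=P_Ee_n$. Since $E\subset E'\oplus\CC$, we have $Z(E)=QZ(E')+\DD u$, and
Lemma~\ref{lem:rules}, applied with $H=E'\oplus\CC$, gives
\begin{equation}\label{eq:hered}
\beta_N^E(Qx+yu)\ge\beta_N^{E'}(x)\,\PP\bigl(\Po(N|y|^2)\le N\bigr),
\qquad x\in E',\ y\in\CC.
\end{equation}
Let $x_0\in E'\setminus Z(E')$. There is a real linear functional $\xi$ on $E$
with $\xi(Qx_0)>\max\xi(QZ(E'))$. Choose $y$ with $|y|<1$ and with $\xi(yu)$ so
close to $\max\xi(\DD u)$ that $\xi(Qx_0+yu)>\max\xi(Z(E))$. Then $x_0$ has a
compact neighbourhood $U$ such that $QU+yu$ is disjoint from $Z(E)$. The
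Poisson probability in \eqref{eq:hered} tends to $1$. Hence condition (c) of
Lemma~\ref{lem:volume} for $E$ implies $\int_U\beta_N^{E'}\to0$. By a covering
argument, $E'$ satisfies the same condition and is therefore extremal.

Iteration settles the case of coordinate projections. Within a coordinate
subspace, the intersection with $E$ is the orthogonal complement of the
projection of $E^\perp$, so it is extremal as well. The two operations
correspond to deletion and contraction in $\cM(E)$.

(b) Let $F$ be the support of $w$. By minimality, $E\cap\CC^F=\CC w$, and this
line is extremal by (a). In view of \eqref{eq:phiv}, this means that
$(\sum_j|w_j|)^2/\sum_j|w_j|^2=|F|$, which is the case of equality in the
Cauchy--Schwarz inequality.

(c) Any two bases are connected by a sequence of single exchanges, so it
suffices to consider bases $I,I'$ with $|I\cup I'|=m+1$. Up to a factor, there
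is exactly one nonzero $w\in\ker A=E^\perp$ supported in $I\cup I'$, and its
support is thus minimal. By Cramer's rule, it can be normalized so that two of
its entries are $\pm\det A_I$ and $\pm\det A_{I'}$. Now apply (b) to $E^\perp$.
\end{proof}

\subsection{Series--parallel matroids}

Graphs are finite and may have loops and multiple edges. We call a matroid
\emph{series--parallel} if it is the cycle matroid $M(G)$ of a graph $G$, not
necessarily connected, that has no $K_4$ minor. Let $U_{k,n}$ denote the
uniform matroid of rank $k$ on $n$ elements. We use three classical facts, due
to Duffin \cite{duf65}, Brylawski \cite{bry71}, and Brylawski and Lucas
\cite{bl76}; see also \cite{oxl11}.
\begin{enumerate}[label=(M\arabic*)]
\item A matroid is series--parallel if and only if it has no minor isomorphic
to $U_{2,4}$ or $M(K_4)$. The class is closed under minors and duality.
\item A nonempty series--parallel matroid or its dual has a loop or a pair of
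parallel elements.
\item Two complex matrices of full row rank that represent the same graphic
matroid differ only by row operations and by nonzero scalings of the columns.
\end{enumerate}

\begin{lemma}\label{lem:sp}
If $\cM(E_A)$ is series--parallel, then $v(A)=\Delta(A)^2$.
\end{lemma}

\begin{proof}
Row operations multiply both sides by the same factor, so the assertion depends
only on $E_A$. By Lemma~\ref{lem:dual}, it holds for a subspace if and only if
it holds for the orthogonal complement. It is clear for $m=0$ and $m=n$, and we
proceed by induction on $n$. Let $0<m<n$. By (M1) and (M2), after passing to
the complement and relabelling if necessary, we may assume that
$a_n=\lambda a_{n-1}$ for some $\lambda\in\CC$, possibly zero. Replace these
two columns by the single column $(1+|\lambda|)a_{n-1}$. This changes neither
the sum of discs nor $\Delta$. The new matroid arises by deleting the element
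$n$, so the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:excluded}
If $\cM(E)$ is isomorphic to $U_{2,4}$ or to $M(K_4)$, then $E$ is not
extremal.
\end{lemma}

\begin{proof}
Suppose that $E=E_A$ is extremal. By Lemma~\ref{lem:minor}(c) we may assume
that each nonzero $\det A_I$ has modulus $1$. Then \eqref{eq:phiv} gives
$v(A)=b(E)^2=\Delta(A)^2$. We shall show that, on the contrary,
$v(A)<\Delta(A)^2$.

In both cases $n=2m$. For $t\in[0,\infty)^n$ let $A_t$ have the columns
$t_ja_j$. By \eqref{eq:zonoid}, $v(A_t)-\Delta(A_t)^2$ is given by a
homogeneous polynomial of degree $n$ in $t$. If exactly one $t_j$ is zero, then
$A_t$ has rank $m$ and a series--parallel matroid, so the polynomial vanishes
by Lemma~\ref{lem:sp}. It is therefore a constant multiple of $t_1\cdots t_n$.
Comparing coefficients, we get
\begin{equation}\label{eq:coeff}
v(A)-\Delta(A)^2=\pi^m\,\EE\bigl|{\det}_\RR(u_1,\ldots,u_n)\bigr|-2h,
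\qquad u_j:=\ee^{\ii\theta_j}a_j,
\end{equation}
where $h$ is the number of bases $I$ such that $1\in I$ and the complement
$I^c$ is also a basis.

The modulus of the real determinant is $2^{-m}$ times that of the complex
$n\times n$ determinant whose $j$th column consists of $u_j$ followed by
$\overline{u_j}$. Expand the latter along its first $m$ rows. The terms for $I$
and $I^c$ are complex conjugates up to the factor $(-1)^m$. So this determinant
equals $W+(-1)^m\overline W$, where
\[
W=\sum_{I}\varepsilon_I\exp\Bigl(\ii\sum_{j\in I}\theta_j
-\ii\sum_{j\notin I}\theta_j\Bigr).
\]
Here the sum extends over the $h$ bases just described, and the $\varepsilon_I$
are constants of modulus $1$. Since $W$ is $\ee^{\ii\theta_1}$ times a function
of the other angles, its argument is uniform and independent of $|W|$. Hence
$\EE|W\pm\overline W|=(4/\pi)\EE|W|$, and \eqref{eq:coeff} becomes
\begin{equation}\label{eq:deficit}
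v(A)-\Delta(A)^2=2\Bigl(\Bigl(\frac\pi2\Bigr)^{m-1}\EE|W|-h\Bigr).
\end{equation}

For $U_{2,4}$ we have $m=2$ and $h=3$. The three terms of $W$ are orthonormal,
so $\EE|W|\le\sqrt3$. Since $\pi\sqrt3/2<3$, \eqref{eq:deficit} is negative.

For $M(K_4)$ we have $m=3$. The spanning trees of $K_4$ whose complement is
also a spanning tree are the twelve paths, so $h=6$. The edges of $K_4$ split
into three perfect matchings $\{e_\nu,f_\nu\}$, $\nu=1,2,3$, where we take
$e_1$ to be the element $1$. A path consists of one matching and one further
edge. The six angles
\[
\alpha_\nu:=\theta_{e_\nu}+\theta_{f_\nu},\qquad
\delta_\nu:=\theta_{e_\nu}-\theta_{f_\nu},\qquad\nu=1,2,3,
\]
are independent and uniform modulo $2\pi$, and the six terms of $W$ have the
phases
\[
\delta_1\pm(\alpha_2-\alpha_3),\qquad \alpha_1-\alpha_3\pm\delta_2,\qquad
\alpha_1-\alpha_2\pm\delta_3.
\]
Given the $\delta_\nu$, the sum $W$ is thus a linear combination of four
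distinct characters of $(\alpha_1,\alpha_2,\alpha_3)$. With suitable constants
$\kappa_2,\kappa_3$, orthogonality gives
\[
\EE\bigl[|W|^2\bigm|\delta_1,\delta_2,\delta_3\bigr]=6(1+\zeta),\qquad
\zeta:=\frac{\cos(2\delta_2+\kappa_2)+\cos(2\delta_3+\kappa_3)}3.
\]
We have $\EE\zeta=\EE\zeta^3=0$ and $\EE\zeta^2=1/9$, and Taylor's formula
shows that $\sqrt{1+\zeta}\le1+\zeta/2-\zeta^2/8+\zeta^3/16$. Therefore
\[
\EE|W|\le\sqrt6\;\EE\sqrt{1+\zeta}\le\frac{71}{72}\sqrt6<2.42<\frac{24}{\pi^2},
\]
and \eqref{eq:deficit} is again negative.
\end{proof}

\subsection{The characterization}

Let $G$ be a graph with edges $1,\ldots,n$, and orient the edge $j$ from a
vertex $j^-$ to a vertex $j^+$. Put
\[
V_G:=\bigl\{\bigl(z(j^+)-z(j^-)\bigr)_{1\le j\le n}:\
z\text{ is a complex function on the vertices of }G\bigr\}.
\]
A set of edges is free for $V_G$ if and only if it contains no cycle, so that
$\cM(V_G)=M(G)$. We can now answer the second part of our question for planar
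normal samples.

\begin{theorem}[Identities of Daniels' type]\label{thm:equality}
Let $X_1,\ldots,X_n$ be independent standard normal points in $\RR^2=\CC$, and
let $V$ be a complex subspace of $\CC^n$. The following statements are
equivalent:
\begin{enumerate}[label=(\roman*)]
\item $R_n(V)\edist T_n(V)$;
\item $\PP(R_n(V)\le r)=\PP(T_n(V)\le r)$ for some $r>0$;
\item $V=\{(\omega_1c_1,\ldots,\omega_nc_n):c\in V_G\}$ for some graph $G$
without a $K_4$ minor and some $\omega_1,\ldots,\omega_n\in\CC$ of modulus $1$.
\end{enumerate}
In this case, if $f_\nu$ denotes the number of acyclic sets of $\nu$ edges of
$G$, then
\begin{equation}\label{eq:forest}
\PP(R_n(V)\le r)=\sum_{\nu\ge0}f_\nu\,q^\nu(1-q)^{n-\nu},\qquad
q=\ee^{-r^2/2},\quad r>0.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:volume} and~\ref{lem:dual}, each of (i) and (ii) is
equivalent to the extremality of $V$.

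Suppose that (iii) holds. Then $V=E_A$, where $A$ arises from the oriented
incidence matrix of $G$ by removing one row for each connected component and
multiplying the columns by numbers of modulus $1$. Incidence matrices are
totally unimodular, so each nonzero $\det A_I$ has modulus $1$. By
\eqref{eq:phiv} and Lemma~\ref{lem:sp}, $\varphi(V)=b(V)^2/b(V)=b(V)$.

Conversely, let $V$ be extremal. By Lemmas~\ref{lem:minor}(a)
and~\ref{lem:excluded} and by (M1), we have $\cM(V)=M(G)$ for a graph $G$
without a $K_4$ minor. By (M3), $V$ has the form stated in (iii) with nonzero
numbers $\omega_j$. Each minimal cut of $G$ is the support of a vector of $V_G$
that has minimal support and nonzero entries $\pm1$. By
Lemma~\ref{lem:minor}(b), $|\omega_j|$ is constant on each minimal cut. Any two
elements of a connected component of the matroid $M(G)$ lie in a common
cocircuit, that is, in a common minimal cut. Hence $|\omega_j|$ is constant on
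each such component. Since $V_G$ is the direct sum of its projections onto
these components, we may replace each $\omega_j$ by $\omega_j/|\omega_j|$
without changing $V$. This proves (iii).

Finally, the right-hand side of \eqref{eq:forest} is the probability that
$\{j:\|X_j\|>r\}$ is acyclic, which is $\PP(T_n(V)\le r)$.
\end{proof}

\begin{corollary}\label{cor:order}
In the setting of Theorem~\ref{thm:equality}, let $k=\dim V$ satisfy $0<k<n$.
Then $R_n(V)\edist M_{n,k+1}$ if and only if $V$ or $V^\perp$ is spanned by a
single vector whose entries all have modulus $1$.
\end{corollary}

\begin{proof}
Since $R_n(V)\gst T_n(V)\ge M_{n,k+1}$, the identity holds if and only if $V$
is extremal and $T_n(V)\edist M_{n,k+1}$. The set $\{j:\|X_j\|>r\}$ takes each
possible value with positive probability. So the second condition means that
every set of $k$ indices is free, that is, $\cM(V)=U_{k,n}$. For
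$2\le k\le n-2$ this matroid has a $U_{2,4}$ minor, which excludes extremality.
For $k=1$ or $k=n-1$, the condition says that $V$ or $V^\perp$ is spanned by a
vector $w$ without zero entries. By \eqref{eq:phiv}, extremality then amounts
to $(\sum_j|w_j|)^2=n\sum_j|w_j|^2$, that is, to $|w_1|=\cdots=|w_n|$.
\end{proof}

\begin{remark}
Daniels' identity is the case $V=\CC(1,\ldots,1)$, which belongs to the graph
with two vertices and $n$ parallel edges. Its proof needs only
Lemmas~\ref{lem:volume} and~\ref{lem:dual}. Indeed, the projection of $\DD^n$
onto the diagonal is a disc of radius $\sqrt n$, so that $\varphi(V)=n=b(V)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:equality} yields exact distributions in other covering
problems. Suppose that three independent planar standard normal samples of
sizes $n_1,n_2,n_3\ge1$ are to be covered by three discs of equal radius, one
for each sample, whose centres $z_1,z_2,z_3$ form a positively oriented
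equilateral triangle or coincide. With $\omega=\ee^{2\pi\ii/3}$, this
constraint reads $z_1+\omega z_2+\omega^2z_3=0$. Thus (iii) holds, where $G$ is
a triangle whose sides have multiplicities $n_1,n_2,n_3$. With $n=n_1+n_2+n_3$
and $q=\ee^{-r^2/2}$, the least possible radius has the distribution function
\[
(1-q)^n+nq(1-q)^{n-1}+(n_1n_2+n_1n_3+n_2n_3)\,q^2(1-q)^{n-2}.
\]
On the other hand, for a disc moving at constant velocity and $n\ge4$ distinct
observation times, the matroid is $U_{2,n}$. In that case
$\PP(R_n(V)\le r)<\PP(M_{n,3}\le r)$ for every $r>0$.
\end{remark}


\section{Open problems}\label{sec:open}

\noindent
\textit{(1) Odd dimensions.}
Our method needs a complex structure and gives no comparison for $R_n$ when $d$
is odd. Does $R_n\gst M_{n,(d+3)/2}$ hold for standard normal samples in odd
dimensions?

\medskip
\noindent
\textit{(2) A bound in the other direction.}
Theorem~\ref{thm:ball} limits what can be gained by moving the centre. Is the
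gain always worth at least one observation, that is, does $M_{n,2}\gst R_n$
hold for standard normal samples in each dimension $d\ge3$?

\medskip
\noindent
\textit{(3) Volumes of sums of discs.}
Lemma~\ref{lem:volume} and \eqref{eq:phiv} give
$v(A)\le b(E_A)\sum_I|\det A_I|^2$ for every matrix $A$ of full row rank.
Lemmas~\ref{lem:sp} and~\ref{lem:excluded} suggest the stronger inequality
$v(A)\le\Delta(A)^2$, with equality exactly for series--parallel matroids. We
do not know whether this is true.


\end{document}
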